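# Linear stability and internal absorption under strict proportional imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite population in which only strictly better strategies are copied can come to a complete halt at a mixed equilibrium. We show that this happens at every linearly stable fixed point of the replicator dynamics, provided the population size allows the payoffs to balance exactly. The result holds for smooth payoffs and any number of strategies and of populations of common size $N$. From a compact subset of the basin of attraction, absorption fails with probability exponentially small in $N$. From almost every starting point in the basin it takes a time asymptotic to $\lambda^{-1}\log N$, where $\lambda$ is the slowest relaxation rate. For other population sizes the deviation from equilibrium approaches a unique distribution whose width is a bounded number of individuals, and keeps it for an exponentially long time. The main step is a reachability theorem for walks on lattices, proved with ideas from the road colouring problem. Stability is not necessary: we give four-strategy games in which, for large $N$ divisible by four, a linearly unstable fixed point absorbs the population with probability tending to one.

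## I. Introduction

A central question in evolutionary game theory is how much the stability of a replicator fixed point says about a finite population. For the usual update rules, a population of size $N$ fluctuates about a stable mixed equilibrium by some $\sqrt N$ individuals, and without mutation it eventually loses all strategies but one [1–4].

Galla [5] found a different behaviour under the proportional imitation rule of Helbing and Schlag [6,7], in which no player copies a worse strategy. The population can hit the mixed equilibrium exactly and stay there for ever. He called this *internal absorption*, derived it for a two-strategy game, and observed it numerically, after a logarithmic time, in stable rock-paper-scissors games. It did not occur in his neutral or unstable examples, and he remarked that stability seemed to be required. This leaves two questions for general games. Does stability imply absorption, and does absorption require stability?

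Existing limit theorems do not resolve single individuals. Deterministic approximations [3,8] control the population to within $o(N)$ players. Related results show that relative fluctuations vanish when the highest earner is imitated [9]. Diffusion approximations [4] and the cutoff theorem of Barbour, Brightwell and Luczak [10] work on the scale $\sqrt N$, with noise that persists at the fixed point. Under strict imitation all rates vanish there. The closest lattice model that we know is the simple harmonic urn of Crane et al. [11], a neutrally stable example which is transient.

We answer both questions. If the point of equal payoffs is a possible state of the population, linear stability implies absorption with probability tending to one, and we find the leading term of the absorption time (Theorem 2). Theorem 3 is the counterpart for arbitrary population sizes. Theorem 4 shows that an unstable fixed point can absorb as well.

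The difficulty lies in the last few steps, where the population might circle the equilibrium without ever hitting it. Theorem 1 excludes this. Its proof adapts the stable pairs of Culik, Karhumäki and Kari [12], and Trahtman's argument on sets of states that cannot be merged [13, Lemma 3], which builds on Friedman [14]. We replace stable pairs by an ideal of Laurent polynomials. The idea of looking for a product of binomials in such an ideal appears, in another setting, in Kari and Szabados [15].

Sec. II defines the model and Sec. III proves the lattice theorem. Sec. IV treats stable fixed points and Sec. V unstable ones. Sec. VI concludes, and the Appendix contains the lower bound on the absorption time.

## II. General definitions

### A. Stochastic dynamics in finite populations

The strategies $1,\dots,S$ are divided among one or more populations, each of size $N$. The state is $n=(n_1,\dots,n_S)$, and $x=n/N$ lies in a product of simplices $\Sigma$.

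Strategy $i$ earns $\pi_i^N(x)$. We assume that $\pi^N$ and a limit $\pi^\infty$ are $C^2$ on a fixed neighbourhood of $\Sigma$, with $\|\pi^N-\pi^\infty\|_{C^2}=O(1/N)$. This covers multiplayer games, asymmetric games, and the matrix games of [5], for which

$$\pi_i^N(x)=\frac{N(Ax)_i-a_{ii}}{N-1}.\tag{1}$$

For $i,j$ in the same population, a player switches from $i$ to $j$ at total rate

$$T_{i\to j}=Nx_ix_j\,[\pi_j^N(x)-\pi_i^N(x)]_+ .\tag{2}$$

This is the strict imitation process of [5], with time measured in generations and the constant prefactor absorbed into the payoffs.

For each such pair $e=(i,j)$ with $i<j$, let $v_e$ have entry $-1$ at $i$, $+1$ at $j$ and $0$ elsewhere. Put

$$F_e^N(x)=x_ix_j\big(\pi_j^N(x)-\pi_i^N(x)\big).$$

Then $n$ jumps by $\operatorname{sgn}(F_e^N)v_e$ at rate $N|F_e^N|$. We write $V$ for the real span of the $v_e$ and $L$ for their integer span. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

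### B. Deterministic replicator dynamics

The mean velocity of $x$ is $b^N=\sum_eF_e^Nv_e$, and $\dot x=b^\infty(x)$ is the replicator equation. Denote its flow by $\Phi_t$. We use the standard approximation [8, Theorem 4.2]: for $T,\varepsilon>0$ there is $c>0$ such that

$$\mathbb P\Big(\sup_{t\le T}|x(t)-\Phi_tx(0)|>\varepsilon\Big)\le \mathrm e^{-cN}\tag{3}$$

for all large $N$ and all initial states. The constant is uniform over payoffs bounded in $C^1$.

At a fixed point $x^*$, all strategies present in a population earn the same, so every $F_e^\infty$ vanishes. Let $\ell_e$ be the derivative of $F_e^\infty$ at $x^*$, a linear form on $V$. The Jacobian is

$$Jz=\sum_e\ell_e(z)\,v_e,\qquad z\in V.\tag{4}$$

We call $x^*$ *linearly stable* if $J$ is Hurwitz, that is, if the largest real part $-\lambda$ of its eigenvalues is negative.

Suppose $J$ is invertible. The smallest face of $\Sigma$ containing $x^*$ is invariant under each $b^N$. For large $N$, the implicit function theorem gives a unique nearby zero $x^N=x^*+O(1/N)$ of $b^N$ in that face. All the $F_e^N$ vanish at $x^N$.

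Set $n^*=Nx^N$, and call $N$ *commensurate* if $n^*$ has integer entries. In that case $n^*$ is an absorbing state, and we write $\tau$ for its hitting time. The commensurate sizes are the even numbers in the Hawk-Dove game of [5], and the multiples of three in its rock-paper-scissors game.

## III. Imitation dynamics close to a fixed point

### A. Definitions

The deviation $Y=n-n^*$ jumps with signed rates $r_e(y)=NF_e^N(x^N+y/N)$. By Taylor's theorem,

$$|r_e(y)-\ell_e(y)|\le C(|y|+|y|^2)/N.\tag{5}$$

This leads to the *linear chain* $Z$ on $V$, with jumps

$$z\longrightarrow z+\operatorname{sgn}(\ell_e(z))\,v_e\quad\text{at rate }|\ell_e(z)|.\tag{6}$$

A jump of positive rate is an *admissible move*. The chain stays in the coset of $L$ in which it starts.

In this section we allow arbitrary linear forms $\ell_e$, and any finite family of vectors $v_e$ that span a space $V$, generate a lattice $L$, and satisfy:

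**(U)** Every point of $L$ in the real span of a subfamily is an integer combination of that subfamily.

The vectors of Sec. II satisfy (U). Indeed, view a subfamily as a graph on the strategies. Both sets in question consist of the integer vectors that sum to zero on each connected component.

**Theorem 1.** *Assume (U), and let $J$ in (4) be Hurwitz. Then from every $z\in L$ a finite sequence of admissible moves leads to $0$.*

For example, if $J$ is any real Hurwitz matrix, every integer vector can be brought to zero by steps $z_i\to z_i+\operatorname{sgn}(Jz)_i$.

The theorem is easy at an interior evolutionarily stable state of a matrix game. There $z\cdot Az<0$ for $z\ne0$, so some over-represented strategy earns less than some under-represented one, and a move reduces $\sum_i|z_i|$. Linear stability gives no such move. In Zeeman's game [16], with rows $(0,6,-4)$, $(-3,0,5)$, $(-1,3,0)$, the centre is linearly stable. At $z=(1,0,-1)$, however, $Az=(4,-8,-1)$, and the over-represented strategy does best.

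Nor can the mean velocity alone decide the question. With three or more strategies, replace each jump $i\to j$ that enters $0$ by two separate jumps $i\to k$ and $k\to j$, each at the original rate. The mean velocity is still $Jz$, but $0$ can no longer be entered.

### B. Local drift

Fix $0<\alpha<\alpha'<\lambda$. We use the inner product $\langle y,z\rangle=\int_0^\infty \mathrm e^{2\alpha't}(\mathrm e^{tJ}y)\cdot(\mathrm e^{tJ}z)\,dt$, for which

$$\langle z,Jz\rangle\le-\alpha'|z|^2.\tag{7}$$

The function $\rho(z)=\sqrt{1+|z|^2}$ is 1-Lipschitz, and its Hessian has norm at most $1/\rho$. The jumps are bounded and their total rate is at most $C\rho$. The generator $\mathcal G$ of the linear chain therefore satisfies

$$\mathcal G\rho\le \langle z,Jz\rangle/\rho+C\le-\alpha\rho+C.\tag{8}$$

Since $\mathrm e^u\le1+u+u^2$ for $|u|\le1$, a small $\theta>0$ gives

$$\mathcal G\mathrm e^{\theta\rho}\le\theta \mathrm e^{\theta\rho}(-\alpha\rho+C+C\theta\rho)\le-\mathrm e^{\theta\rho}+C.$$

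Dynkin's formula, stopped on leaving large balls, shows that the chain does not explode. It also gives, for every $z\in V$,

$$\mathbb E_z\rho(Z_t)\le \mathrm e^{-\alpha t}\rho(z)+C,\qquad \mathbb E_z\mathrm e^{\theta\rho(Z_t)}\le \mathrm e^{-t}\mathrm e^{\theta\rho(z)}+C,\tag{9}$$

$$\mathbb P_z\Big(\sup_{s\le t}|Z_s|>R\Big)\le(\rho(z)+Ct)/R.\tag{10}$$

### C. Merging of trajectories

For $u\in\mathbb R$ define the half-space shift

$$s_{e,u}(z)=z+\mathbf 1\{\ell_e(z)>u\}\,v_e.$$

A *word* is a finite composition of half-space shifts and translations by elements of $L$.

The map $s_{e,u}$ changes the difference of two points $z,z'$ only if $u$ lies between $\ell_e(z)$ and $\ell_e(z')$. The change is then $\operatorname{sgn}(\ell_e(z-z'))v_e$. Thus **a word changes the difference of two points by a sequence of admissible moves**. To lead $z$ to $0$, it suffices to find a word $\phi$ with $\phi(z)=\phi(0)$.

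The same maps couple copies of the linear chain. For each $e$ take an independent Poisson process of unit intensity on $(0,\infty)\times\mathbb R$. At each of its points $(t,u)$ apply, at time $t$, the word

$$z\longmapsto s_{e,u}(z)-\mathbf 1\{u<0\}\,v_e.\tag{11}$$

A point $z$ moves when $u$ lies between $0$ and $\ell_e(z)$, so each trajectory has the law (6). By the observation above, *the difference of two trajectories also has the law (6)*. This construction is akin to the Poisson earthquakes of [11] and to the flows of branching processes in [17].

Call a finite set $\Gamma\subset L$ *rigid* if every word is injective on it. Single points are rigid, and so are translates of rigid sets.

**Lemma 1.** *Rigid sets have bounded size.*

*Proof.* Run (11) from all points of a rigid set $\Gamma$. By (9) there is $C_1$, independent of $\Gamma$, such that $\mathbb E\sum_{z\in\Gamma}\rho(Z_t^z)\le C_1|\Gamma|$ once $t$ is large enough. So with positive probability at least half of the trajectories satisfy $\rho\le2C_1$ at time $t$.

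There is no explosion, so almost surely the positions at time $t$ are the images of $\Gamma$ under a word. They are therefore distinct. Hence $|\Gamma|\le2\,\#\{z\in L:\rho(z)\le2C_1\}$. ∎

Let $\mathbb Q[L]$ be the ring of Laurent polynomials $m=\sum_{z\in L}m_zX^z$. It is an integral domain, and each non-zero single term is a unit. A word acts linearly on it by $\phi_*m=\sum m_zX^{\phi(z)}$. Define

$$M=\{m:\ \text{for every word }\psi\text{ there is a word }\phi\text{ with }\phi_*\psi_*m=0\}.$$

**Lemma 2.** *$M$ is a non-zero proper ideal, and every word maps $M$ into itself.*

*Proof.* Invariance under words and scalar multiples is immediate. Let $m,m'\in M$ and let $\psi$ be a word. Choose $\phi$ with $\phi_*\psi_*m=0$, and then $\phi'$ with $\phi'_*\phi_*\psi_*m'=0$. The word $\phi'\phi\psi$ annihilates $m+m'$, so $M$ is closed under addition. Translations act as multiplication by monomials, so $M$ is an ideal. Words preserve the sum of the coefficients, so $1\notin M$.

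By Lemma 1 there is a rigid set $\Gamma$ of maximal size $k$. Put $\Gamma'=\Gamma+a$ with $0\ne a\in L$. Given $\psi$, choose $\phi$ to minimise the size of $\phi\psi(\Gamma\cup\Gamma')$. By minimality this image is rigid, so it has at most $k$ points. It contains $\phi\psi(\Gamma)$ and $\phi\psi(\Gamma')$, each of which has $k$ points. These two sets therefore coincide. Hence

$$0\ne\sum_{z\in\Gamma}X^z-\sum_{z\in\Gamma'}X^z\in M.\qquad∎$$

Write $\beta_e=X^{v_e}-1$. For $m\ne0$, let $\operatorname{in}_f m$ be the sum of those terms of $m$ at which $\ell_f$ is largest. If $u$ is just below this largest value, then $(s_{f,u})_*m-m=\beta_f\operatorname{in}_fm$. Consequently

$$0\ne m\in M\quad\Longrightarrow\quad\beta_f\operatorname{in}_fm\in M.\tag{12}$$

The operation $\operatorname{in}_f$ is multiplicative, because the ring is a domain. Moreover $\operatorname{in}_f\beta_e$ equals $\beta_e$ if $\ell_f(v_e)=0$, and is a unit otherwise.

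**Lemma 3.** *$M$ contains a product $\beta_{e_1}\cdots\beta_{e_r}$, with repetitions allowed.*

*Proof.* Suppose $mB\in M$, where $m\ne0$ and $B$ is a possibly empty product of the $\beta_e$. Applying (12) and removing units gives $(\operatorname{in}_fm)B'\in M$ for another such product $B'$.

Start with any non-zero element of $M$ and do this once for every $f$. We obtain $m'B''\in M$, where $m'\neq0$ and every $\ell_f$ is constant on the support of $m'$. By (4), $J$ is constant on that support. Since $J$ is injective, $m'$ is a single term, and hence a unit. ∎

### D. Proof of Theorem 1

Discard all indices with $v_e=0$. Draw an arrow $e\to f$ when $\ell_f(v_e)\ne0$. Every $e$ has an outgoing arrow, because $Jv_e\ne0$.

*Suppose first that this directed graph is strongly connected.* Take a shortest list $(e_1,\dots,e_r)$ with $\beta_{e_1}\cdots\beta_{e_r}\in M$. Here $r\ge1$, since $1\notin M$. For every $f$, (12) gives

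$$\beta_f\prod_{k:\ e_k\not\to f}\beta_{e_k}\in M.\tag{13}$$

No two entries of a shortest list can point to the same $f$, since (13) would then give a shorter list. So if $e_1\to f$, then (13) says that $(f,e_2,\dots,e_r)$ is again a shortest list. We may therefore move the first entry along arrows while the others stay fixed.

If $r\ge2$, move the first entry until it equals $e_2$. The two entries then point to a common $f$, a contradiction. Thus $r=1$, and moving the single entry shows that $\beta_f\in M$ for every $f$. The $v_f$ generate $L$, so $X^z\equiv1$ modulo $M$ for all $z\in L$. Some word therefore annihilates $X^z-1$. This word merges $z$ with $0$, as required.

*In general* we use induction on $\dim V$, the case of dimension zero being trivial. Choose a strongly connected component $E_0$ that no arrow leaves. Let $V_0\ne0$ be the span of its vectors. By (U) they generate $L_0=L\cap V_0$.

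For $f\notin E_0$ the form $\ell_f$ vanishes on $V_0$. Hence $JV_0\subset V_0$, and the system indexed by $E_0$ has the Hurwitz matrix $J|_{V_0}$. By the first case, every point of $L_0$ can be led to $0$.

The vectors and forms indexed by $f\notin E_0$ descend to $V/V_0$, with lattice $L/L_0$. Their matrix is the map induced by $J$, which is Hurwitz. They satisfy (U), as one sees by adjoining $E_0$ to a subfamily. By induction the class of any $z\in L$ can be led to $0$ in the quotient. These moves lift to admissible moves from $z$ to a point of $L_0$, and from there we reach $0$. ∎

## IV. Internal absorption at stable fixed points

### A. Absorption and fluctuations

We return to the process (2). Let $x^*$ be a linearly stable fixed point, in the interior or on the boundary of $\Sigma$. Let $K$ be a compact subset of its basin of attraction, and put $t_N=\lambda^{-1}\log N$.

**Theorem 2.** *Let $N\to\infty$ through commensurate sizes.*

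*(a) There is $c>0$ such that $\mathbb P(\tau<\infty)\ge1-\mathrm e^{-cN}$ for all large $N$ and all $x(0)\in K$. For every $\varepsilon>0$, $\mathbb P(\tau\le(1+\varepsilon)t_N)\to1$ uniformly in $x(0)\in K$.*

*(b) For Lebesgue almost every $x_0$ in the basin, if $x(0)=x_0+O(N^{-1/2})$, then $\tau/t_N\to1$ in probability.*

Consider for instance the rock-paper-scissors game of [5], with gain $1$, loss $s\in(0,1)$ and rate prefactor $1/(2(1+s))$. The basin is the open simplex and $\lambda=(1-s)/(12(1+s))$. The logarithmic time seen in the simulations is thus

$$\tau\sim\frac{12(1+s)}{1-s}\log N.$$

For general $N$, the deviation $Y=n-n^*$ takes values in a coset $\Lambda_N$ of $L$.

**Theorem 3.** *The linear chain has exactly one stationary distribution $\mu_\Lambda$ on each coset $\Lambda$ of $L$, and $\mu_L$ is the point mass at $0$. There are $\theta,C>0$, independent of $\Lambda$, with $\sum_z\mu_\Lambda(z)\mathrm e^{\theta|z|}\le C$.*

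*Let $d_N(t)$ be the total variation distance between the law of $Y_t$ and $\mu_{\Lambda_N}$. Fix $0<\varepsilon<1$ and let $N\to\infty$ through all integers.*

*(a) For some $c>0$, $d_N(t)\to0$ uniformly in $x(0)\in K$ and $(1+\varepsilon)t_N\le t\le \mathrm e^{cN}$.*

*(b) For initial states as in Theorem 2(b), $d_N((1-\varepsilon)t_N)\to1$.*

The time $t_N$ is twice the typical time needed to come within $\sqrt N$ individuals of the fixed point, which sets the cutoff in [10].

### B. Stationary state of the linear chain

For $z\in L$ put $q_t(z)=\mathbb P_z(Z_t\ne0)$, which is non-increasing in $t$. A ball of radius $R$ contains finitely many points of $L$. By Theorem 1, each of them is absorbed within unit time with probability at least some $p_R>0$. Hence

$$q_t(z)-q_{t+1}(z)\ge p_R\,\mathbb P_z(0<|Z_t|\le R).$$

The left side tends to zero. With (9) this gives $\lim_tq_t(z)\le C/R$ for every $R$. Thus $q_t(z)\to0$.

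On any coset $\Lambda$, the time-averaged laws of $Z$ are tight by (9). A limit point $\mu_\Lambda$ is stationary, and it has the stated exponential moment by (9) and Fatou's lemma.

Under the coupling (11), two copies started at $y,y'\in\Lambda$ differ at time $t$ with probability $q_t(y-y')$. This proves uniqueness. Drawing $y'$ from $\mu_\Lambda$ also gives, for $y\in\Lambda$ with $|y|\le R$,

$$\big\|\mathbb P_y(Z_h\in\cdot)-\mu_\Lambda\big\|_{\rm TV}\le \frac CR+\max_{z\in L,\ |z|\le2R}q_h(z).\tag{14}$$

The right side does not depend on $\Lambda$.

### C. Finite populations

*Proof of Theorem 3(a).* Choose $\alpha$ with $\lambda/(1+\varepsilon)<\alpha<\lambda$, and use the norm of Sec. III B. Put $B_r=\{x\in\Sigma:|x-x^*|\le r\}$. By (7) and convexity, there is $\delta>0$ such that

$$\langle x-x',\,b^N(x)-b^N(x')\rangle\le-\alpha|x-x'|^2,\qquad x,x'\in B_{2\delta},\tag{15}$$

for all large $N$, including $N=\infty$. The flow carries $K$ into $B_{\delta/2}$ in a bounded time. By (3) it is therefore enough to consider $x(0)\in B_\delta$.

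Let $\sigma$ be the first time $t$ at which either $x(t)\notin B_{2\delta}$, or $t$ is an integer and $x(t)\notin B_\delta$. The flow preserves $B_\delta$ and maps it into $B_{\delta\mathrm e^{-\alpha}}$ in unit time. Applying (3) on successive unit intervals gives a constant $c_1>0$ with

$$\mathbb P(\sigma\le t)\le(t+1)\mathrm e^{-c_1N}.\tag{16}$$

Before $\sigma$, the mean velocity of $Y$ is $N(b^N(x)-b^N(x^N))$. Its inner product with $Y$ is at most $-\alpha|Y|^2$ by (15), and the total jump rate is at most $C|Y|$. So the bound (8) holds for $Y$ as well. Dynkin's formula for $\mathrm e^{\alpha t}\rho(Y_t)$, stopped at $\sigma$, gives

$$\mathbb E[\rho(Y_t);\ \sigma>t]\le C(N\mathrm e^{-\alpha t}+1).\tag{17}$$

Fix $R$ and $h$, and let $\alpha^{-1}\log N+h\le t\le \mathrm e^{c_1N/2}$. By (16) and (17), $|Y_{t-h}|\le R$ except with probability $C/R+o(1)$.

From such a state, couple $Y$ with the linear chain for time $h$. By (10), the linear chain leaves the ball of radius $R'$ with probability at most $C(R+h+1)/R'$. Inside that ball the rates differ by $O(1/N)$, by (5). Since $R'$ is arbitrary, the two processes agree with probability $1-o(1)$, uniformly in the starting point. Now (14) gives

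$$d_N(t)\le\frac CR+\max_{z\in L,\ |z|\le2R}q_h(z)+o(1).$$

Let $N\to\infty$, then $h\to\infty$, then $R\to\infty$. ∎

Theorem 3(b) is proved in the Appendix.

*Proof of Theorem 2.* For commensurate $N$ we have $\Lambda_N=L$, so $d_N(t)=\mathbb P(\tau>t)$. Both statements about the time follow from Theorem 3.

For the exponential bound, let $p$ be the maximum of $\mathbb P(\tau=\infty)$ over initial states in $B_\delta$. There is an integer $m=O(\log N)$ such that $\mathbb P(\tau\le m)\ge1/2$ from all these states. The Markov property at time $m$ and (16) give

$$p\le p/2+(m+1)\mathrm e^{-c_1N}.$$

So $p$ is exponentially small, and (3) extends the bound to $K$. ∎

These estimates also locate the reversal of local drift studied in [5]. In $B_{2\delta}$ the expected rate of change of $|Y|^2$ is at most $-2\alpha|Y|^2+C|Y|$. In this norm, the region of outward drift around $n^*$ is therefore only a bounded number of individuals wide. For the local update rule of [5] its width is of order $\sqrt N$.

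## V. Absorption at unstable fixed points in games with cyclic interaction

### A. Internal absorption

In a matrix game (1) with an interior fixed point, the signed rates are exactly

$$r_e(y)=\frac N{N-1}\,x_ix_j\,(v_e\cdot Ay),\qquad e=(i,j).\tag{18}$$

A jump along $v_e$ can therefore enter $n^*$ only if $v_e\cdot Av_e<0$, that is, if $a_{ii}+a_{jj}<a_{ij}+a_{ji}$. In the rock-paper-scissors game of [5] this reads $s<1$, which happens to be the stability condition too. In general the two conditions differ.

Consider the four-strategy games

$$(A_\kappa x)_i=x_{i-1}-\kappa x_{i+2},\qquad i\bmod4.$$

The game $A_0$ is the hypercycle. This family and the Lyapunov function used below are classical [18]. At the centre $\bar x=(\tfrac14,\tfrac14,\tfrac14,\tfrac14)$, the Jacobian has eigenvalues $(\kappa\pm\mathrm i)/4$ and $-(1+\kappa)/4$. So $\bar x$ is linearly unstable for $\kappa>0$. The commensurate sizes are the multiples of four. Every matrix close to $A_0$ has a unique interior fixed point $x^*$, close to $\bar x$ and with invertible Jacobian.

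**Theorem 4.** *There is a neighbourhood $\mathcal U$ of $A_0$ with the following property. For every $A\in\mathcal U$ and every compact subset $K$ of the open simplex, there is $c>0$ such that*

$$\mathbb P(\tau<\infty)\ge1-\mathrm e^{-cN}$$

*for all large commensurate $N$ and all $x(0)\in K$. In particular this holds at the unstable fixed point of $A_\kappa$, for every small $\kappa>0$.*

The proof compares two rare events: reaching $n^*$ from nearby, and escaping from a fixed region around it.

### B. The probability of reaching the fixed point

By (18), the possible moves at interior states are the admissible moves for the forms $v_e\cdot Ay$. They do not change if these forms are multiplied by positive weights. Give weight $2$ to the pair $(1,2)$ and weight $1$ to all other pairs. The matrix (4) becomes $GA$, where

$$G=\sum_ev_ev_e^{\mathsf T}+v_{12}v_{12}^{\mathsf T}.$$

On $V$ we have $G=4I+v_{12}v_{12}^{\mathsf T}$, which is positive definite.

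We claim that $GA_0$ is Hurwitz on $V$. Note that $A_0V=V$. If $GA_0z=\nu z$ with $z\ne0$ in the complexification of $V$, then

$$(\operatorname{Re}\nu)\ \bar z\cdot G^{-1}z=\operatorname{Re}(\bar z\cdot A_0z)=-|z_1+z_3|^2.$$

So $\operatorname{Re}\nu\le0$. If equality holds, then $z=(a,b,-a,-b)$ and

$$\nu z=4(-b,a,b,-a)+(a+b)(-1,1,0,0).$$

Adding the first and third components gives $a+b=0$. The first component then gives $\nu a=4a$. Hence $a=0$ and $z=0$, a contradiction.

We may thus fix an inner product and a bounded neighbourhood $\mathcal U_1$ of $A_0$ such that $\langle y,GAy\rangle\le-c|y|^2$ for all $A\in\mathcal U_1$. For each $y\ne0$, some pair $e$ then satisfies

$$(v_e\cdot Ay)\,\langle y,v_e\rangle\le-c|y|^2.$$

Both factors are $O(|y|)$, so each has modulus at least $c|y|$. The admissible move along $v_e$ therefore lowers $|y|$ by at least a positive constant, as long as $|y|$ exceeds some $R$.

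Where all $x_i\ge1/8$, the rate of this move and the total rate are both of order $|y|$. The probability that it is the next jump, and occurs within unit time, is thus bounded below. All these constants are uniform on $\mathcal U_1$.

Once $|y|\le R$, Theorem 1 applied to $GA$ supplies a path to $0$. Finitely many such paths suffice, and they depend on $A$ but not on $N$. For large $N$, each is followed within unit time with probability at least some $c_A>0$.

If $x(0)$ and $x^*$ lie within distance $\delta$ of $\bar x$, the first stage has at most $C\delta N$ steps. For small $\delta$ the whole path stays where all $x_i\ge1/8$. Hence there are $\delta_0,C_0>0$, uniform on $\mathcal U_1$, such that for $\delta\le\delta_0$ and large commensurate $N$,

$$\mathbb P(\tau\le N)\ge c_A\mathrm e^{-C_0\delta N}\qquad\text{if }|x(0)-\bar x|<\delta,\ \ |x^*-\bar x|<\delta.\tag{19}$$

### C. Proof of Theorem 4

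The function $H(x)=x_1x_2x_3x_4$ has its unique maximum $\bar H$ at $\bar x$. The replicator equation gives $H(\Phi_1x)=H(x)\,\mathrm e^{g_A(x)}$, where

$$g_A(x)=\int_0^1\Big(\sum_i(A\xi)_i-4\,\xi\cdot A\xi\Big)dt,\qquad\xi=\Phi_tx.$$

This is jointly continuous in $A$ and in $x$ on the closed simplex.

For $A_0$ the integrand is $(\xi_1+\xi_3-\xi_2-\xi_4)^2$. Suppose it vanishes on $[0,1]$. Then the mean payoff is $1/4$, and differentiation gives $(\xi_1-\xi_3)(\xi_4-\xi_2)=0$. One factor vanishes on an interval, and by symmetry we may take $\xi_1=\xi_3=1/4$ there. Now $\dot\xi_1=0$ forces $\xi_4=1/4$, so $\xi=\bar x$. Thus $g_{A_0}>0$ except at $\bar x$.

Put $Q=\{H\ge\bar H/2\}$. For $A_0$, the map $\Phi_1$ sends $Q$ into its interior. The same holds, with a uniform margin, on a neighbourhood $\mathcal U_2\subset\mathcal U_1$ of $A_0$. By (3) there is $c_0>0$, uniform on $\mathcal U_2$, with

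$$\mathbb P(x(1)\notin Q)\le \mathrm e^{-c_0N}\qquad\text{if }x(0)\in Q.\tag{20}$$

Now fix $\delta\le\delta_0$ with $C_0\delta\le c_0/2$. Choose $h\in(\bar H/2,\bar H)$ such that $Q'=\{H\ge h\}$ lies in the open $\delta$-ball about $\bar x$. By compactness there is a neighbourhood $\mathcal U\subset\mathcal U_2$ of $A_0$ on which

$$|x^*-\bar x|<\delta,\qquad \Phi_1Q'\subset Q',\qquad \min_{H\le h}g_A>0.$$

For $A\in\mathcal U$, the value of $H$ grows by at least a fixed factor at each integer time until the orbit enters $Q'$. So every compact subset of the open simplex is carried into $Q'$ in a bounded integer time.

By (3), a population started in $K$ enters $Q$ except with exponentially small probability. A population started in $Q$ enters the $\delta$-ball within a bounded time with probability at least $1/2$. With (19), this gives

$$\mathbb P(\tau\le2N)\ge a_N:=\tfrac12c_A\mathrm e^{-c_0N/2}\qquad\text{if }x(0)\in Q.$$

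Let $p$ be the maximum of $\mathbb P(\tau=\infty)$ over initial states in $Q$. The Markov property at time $2N$ and (20) give

$$p\le(1-a_N)\,p+2N\mathrm e^{-c_0N}.$$

Therefore $p\le4Nc_A^{-1}\mathrm e^{-c_0N/2}$. ∎

## VI. Conclusions

Internal absorption is a general property of strict proportional imitation. For smooth payoffs and large commensurate population sizes, every linearly stable fixed point absorbs nearby populations with high probability, in logarithmic time. No potential, symmetry or evolutionary stability is needed. For other large sizes the fluctuations involve only a bounded number of individuals over an exponentially long period. Both facts rest on a special feature of the rule: in the linear chain, the difference of two coupled populations obeys the same law as a single one.

The converse fails. Close to the four-strategy hypercycle, an unstable fixed point can be the final state with probability tending to one. We have not characterised all unstable or neutrally stable fixed points with this property. The proof of Theorem 4 suggests that for unstable points the answer depends on the global dynamics as well as on the Jacobian.

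## Appendix

We prove Theorem 3(b), using a standard fact about a linearly stable zero of a $C^2$ vector field [19, Chs. IX–X]. Along each non-constant orbit converging to $x^*$, the quantity $t^{-1}\log|\Phi_tx_0-x^*|$ tends to the real part of an eigenvalue of $J$. The points for which the limit is below $-\lambda$ lie on an immersed submanifold of lower dimension. So for almost every $x_0$ in the basin, the orbit $\xi(t)=\Phi_tx_0$ satisfies

$$|\xi(t)-x^*|=\mathrm e^{-\lambda t+o(t)}.\tag{21}$$

Choose $\alpha\in(0,\lambda)$ with $1-(1-\varepsilon)\alpha/\lambda\le3\varepsilon/2$, and define the norm and $\delta$ as in Sec. IV C. Take $T$ with $\xi(T)\in B_{\delta/2}$, and put $D_t=N(x(t)-\xi(t))$.

On $[0,T]$ the martingale part of $x$ has second moment $O(1/N)$, and $b^N-b^\infty=O(1/N)$. Gronwall's inequality gives $\mathbb E|D_T|^2=O(N)$. In particular $x(T)\in B_\delta$ with probability tending to one. Restart the clock at $T$ and define $\sigma$ as before.

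By (15), the expected rate of change of $|D|^2$ before $\sigma$ is at most

$$-2\alpha|D|^2+C|D|+C|Y|\le-\tfrac32\alpha|D|^2+C\rho(Y).$$

Here $C|D|$ accounts for $b^N-b^\infty$, and $C|Y|$ for the squared jumps. Apply Dynkin's formula to $\mathrm e^{3\alpha t/2}|D_t|^2$, stopped at $\sigma$, and insert (17). This gives

$$\mathbb E[\,|D_t|^2;\ \sigma>t\,]\le C(N\mathrm e^{-\alpha t}+1).$$

At $t=(1-\varepsilon)t_N-T$ the right side is $O(N^{3\varepsilon/2})$, and $\mathbb P(\sigma\le t)\to0$ by (16). Hence $|D_t|\le N^{7\varepsilon/8}$ with probability tending to one.

At the same time, (21) gives $|N\xi(t)-n^*|=N^{\varepsilon+o(1)}$. It follows that $|Y_t|\to\infty$ in probability. The distributions $\mu_\Lambda$ are uniformly tight, so $d_N((1-\varepsilon)t_N)\to1$. ∎

## References

[1] A. Traulsen, J. C. Claussen and C. Hauert, Coevolutionary dynamics: from finite to infinite populations, Phys. Rev. Lett. **95** (2005) 238701.

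[2] J. C. Claussen and A. Traulsen, Cyclic dominance and biodiversity in well-mixed populations, Phys. Rev. Lett. **100** (2008) 058104.

[3] M. Benaïm and J. W. Weibull, Deterministic approximation of stochastic evolution in games, Econometrica **71** (2003) 873.

[4] W. H. Sandholm, Evolution and equilibrium under inexact information, Games Econ. Behav. **44** (2003) 343.

[5] T. Galla, Imitation, internal absorption and the reversal of local drift in stochastic evolutionary games, arXiv:1006.2960 (2010).

[6] D. Helbing, Interrelations between stochastic equations for systems with pair interactions, Physica A **181** (1992) 29.

[7] K. H. Schlag, Why imitate, and if so, how?, J. Econ. Theory **78** (1998) 130.

[8] R. W. R. Darling and J. R. Norris, Differential equation approximations for Markov chains, Probab. Surveys **5** (2008) 37.

[9] A. Aghaeeyan and P. Ramazi, From discrete to continuous highest-earning imitation dynamics, arXiv:2605.09831 (2026).

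[10] A. D. Barbour, G. Brightwell and M. Luczak, Convergence to equilibrium for density dependent Markov jump processes, arXiv:2505.12926 (2025).

[11] E. Crane, N. Georgiou, S. Volkov, A. R. Wade and R. J. Waters, The simple harmonic urn, Ann. Probab. **39** (2011) 2119.

[12] K. Culik II, J. Karhumäki and J. Kari, A note on synchronized automata and road coloring problem, Lecture Notes in Comput. Sci. **2295** (2002) 175.

[13] A. N. Trahtman, The road coloring problem, Israel J. Math. **172** (2009) 51; arXiv:0709.0099.

[14] J. Friedman, On the road coloring problem, Proc. Amer. Math. Soc. **110** (1990) 1133.

[15] J. Kari and M. Szabados, An algebraic geometric approach to Nivat's conjecture, Inform. and Comput. **271** (2020) 104481.

[16] E. C. Zeeman, Population dynamics from game theory, Lecture Notes in Math. **819** (1980) 471.

[17] D. A. Dawson and Z. Li, Stochastic equations, flows and measure-valued processes, Ann. Probab. **40** (2012) 813.

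[18] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[19] P. Hartman, *Ordinary Differential Equations*, 2nd ed. (SIAM, 2002).
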